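# Higher order saves exactly a logarithmic factor for tie-respecting interior-point methods on high-dimensional $P_*(\kappa)$-LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much the worst-case iteration bound of a higher order interior-point method for $P_*(\kappa)$-linear complementarity problems can gain from the order $m$. We consider power series methods that are tie-respecting: coordinates that have had equal values so far receive equal data. The class contains the two algorithms of Kheirfam and Chitsaz, and it imposes no neighborhood or step size rule. We construct a problem of dimension $n$ on which every such method needs $\Omega(\min\{n,\sqrt{(1+\kappa)n}\,L\}/\log(2m))$ steps of order at most $m$ to reduce the gap by a factor $\exp(L)\ge4$. We then give a method in the class that needs $O(1+\sqrt{(1+\kappa)n}\,L/\log(2m))$ steps from any point of a fixed wide neighborhood. If $\kappa$ is unknown, a term $O(\log(2+\kappa))$ is added. For known $\kappa$ and $(1+4\kappa)L^2\le n$, the two bounds agree up to absolute constants for every order.

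**Keywords** Linear complementarity problem · Interior-point methods · Higher order methods · Lower bounds · Handicap · Polynomial complexity

## 1 Introduction

Kojima et al. [7] introduced the $P_*(\kappa)$-matrices and showed that an interior-point method (IPM) solves the corresponding linear complementarity problem (LCP) in $O((1+\kappa)\sqrt nL)$ iterations. Here $L$ is the logarithm of the factor by which the complementarity gap is reduced. Recently, Ma, Végh and Vladu [10] improved this bound to $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\}L)$.

A method of order $m$ computes $m$ Taylor coefficients of a trajectory from one matrix factorization. Monteiro et al. [11] analyzed such methods for linear optimization (LO). Stoer et al. [14] used them to obtain superlinear convergence on degenerate LCPs. Liu and Potra [9] let the order grow with $n$ and reached $O((1+\kappa)\sqrt nL)$ iterations in a wide neighborhood.

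Ai and Zhang [1] found a wide neighborhood in which first order steps give $O(\sqrt nL)$ iterations for monotone LCPs, and Potra [13] extended their approach to sufficient problems. Kheirfam and Chitsaz [6] gave two algorithms of arbitrary order in this neighborhood. The local Q-order of their second algorithm grows linearly with the order of the predictor. Their global bound, however, is $O((1+\kappa)\sqrt nL)$ for every order. This raises the question of how much the order can reduce the number of iterations.

Several lower bounds are known for LO. Todd and Ye [15] showed that long-step primal–dual methods may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza et al. [4] constructed central paths with $\Omega(\sqrt{n/\log^3n})$ sharp turns. Allamigeon et al. [2] gave an exponential bound for polygonal curves in a wide neighborhood, using very large data. These results do not treat steps of growing order. Counting linear systems does not settle the question either, since a step of order $n$ already solves as many systems as are needed to determine the matrix.

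In this paper, we answer the question for the tie-respecting power series methods of Definition 2.1. On an explicit problem, the orders $m_1,\dots,m_N$ of the steps of any such method must satisfy
$$\sum_{t=1}^N\log(2m_t)=\Omega\big(\min\{n,\sqrt{(1+\kappa)n}\,L\}\big).$$
The bound remains informative for exponentially large orders, and with $\kappa=0$ it also holds for LO. We then show that the factor $\log(2m)$ can really be gained. The predictor in [6] follows a curve on which the gap is multiplied by $1-\theta$ or $(1-\theta)^2$. We use $(1-\theta)^\delta$, with $\delta$ proportional to $1/\sqrt{(1+\kappa)n}$. For known $\kappa$ and a start in a fixed wide neighborhood, this gives $O(1+\sqrt{(1+\kappa)n}\,L/\log(2m))$ iterations, which improves the bounds in [6,10].

We use several ideas from earlier work. The lower bound follows the pattern of the chain constructions for first order optimization [3,12], with ties in place of zero coordinates. Continuing a power series by a conformal change of variable is classical; see [16] for continuation along a strip. The idea of analyzing Newton steps in a varying norm, in which their convergence does not depend on $\kappa$, is due to Ma et al. [10]. Our norm is constructed differently from theirs.

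Section 2 defines the problem and the class of methods. In Sect. 3, we construct the hard problem and prove the lower bound. Section 4 presents the algorithm and its complexity. Conclusions are given in Sect. 5.

## 2 The $P_*(\kappa)$-LCP and power series methods

Products and quotients of vectors are taken componentwise. We write $e$ for the all-one vector, $e_i$ for the unit vectors, $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$. Arithmetic is exact.

For $M\in R^{n\times n}$ and $q\in R^n$, the LCP asks for $z=(x,s)$ with
$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0. \tag{2.1}$$
We assume that $M$ is a $P_*(\kappa)$-matrix, that is,
$$a^TMa\ge-4\kappa\sum_{i:\,a_i(Ma)_i>0}a_i(Ma)_i\qquad\text{for all }a\in R^n, \tag{2.2}$$
and we put $K=1+4\kappa$. Let $\mathcal F$ be the set of nonnegative pairs with $s=Mx+q$, and let $\mathcal F^0$ be the set of positive ones. Define
$$\mu(z)=\frac{x^Ts}{n},\qquad \nu(z)=\frac{x^Ts}{\min_ix_is_i}.$$
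For a starting point $z^0$ and an accuracy $\epsilon\le\mu(z^0)/4$, we set $L=\ln(\mu(z^0)/\epsilon)$. On the Ai–Zhang neighborhood
$$\mathcal N_{2,\tau}^-(\alpha)=\Big\{z\in\mathcal F^0:\Big\|\Big(\frac{xs}{\tau\mu(z)}-e\Big)^-\Big\|\le\alpha\Big\},\qquad \alpha,\tau\in(0,1),$$
where $(\cdot)^-$ is the negative part, we have $\nu(z)\le n/((1-\alpha)\tau)$.

We will use Väliaho's theorem that the transpose of a $P_*(\kappa)$-matrix is a $P_*(\kappa)$-matrix with the same $\kappa$ ([17]; see also Theorem 2.6 in [10]). Also, by (2.2), no $a\ne0$ has $a_i(Ma)_i<0$ at every $i$ with $a_i\neq0$. It follows that $S+XM$ and $S+XM^T$ are nonsingular for $x,s>0$, and that a point of $\mathcal F^0$ is determined by its product $xs$.

A *step of order $m\ge1$* chooses $x,s>0$ and $r^1,\dots,r^m\in R^n$, and computes the directions $w^i=(u^i,v^i)$ from
$$v^i=Mu^i,\qquad su^i+xv^i=r^i-\sum_{j=1}^{i-1}u^jv^{i-j},\qquad i=1,\dots,m. \tag{2.3}$$
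These directions are the Taylor coefficients of the curve through $(x,s)$ on which $s-Mx$ is constant and $x(\theta)s(\theta)=xs+\sum_i\theta^ir^i$.

**Definition 2.1** Two indices are *tied* at a given moment if each of $q,x^0,s^0$, and each vector $u^i,v^i$ computed so far, has equal entries at these indices. A vector *respects the ties* if it has equal entries at tied indices. A *tie-respecting method* performs a sequence of steps (2.3), of possibly different orders, such that

1. the data $x,s,r^1,\dots,r^m$ of a step respect the ties present at its beginning;
2. the iterate delivered by a step belongs to $\mathcal F$, and both of its components respect the ties present at the end of the step.

These conditions hold whenever the data are formed from vectors of earlier steps by one formula applied to every coordinate, and the iterate is a feasible point of $z^0+\operatorname{span}\{\text{computed directions}\}$. Scalar parameters may be chosen in any way, even at random or with knowledge of the solution. Thus exact line searches, searches over all earlier directions and reparametrizations of the curve are allowed.

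Algorithm 1 of [6] and the corrector of its Algorithm 2 take $r^1=(\tau\mu e-xs)^-+\sqrt n(\tau\mu e-xs)^+$. The predictor takes $r^1=-(1+\sigma)xs$ and $r^2=\sigma xs$, with $\sigma\in\{0,1\}$. All other $r^i$ vanish, so both algorithms are tie-respecting. Methods that derive coordinate weights from the matrix, as in [5,8], are in general outside the class.

Some restriction on the data is necessary. With $r^i=e_i+\sum_{j<i}u^jv^{i-j}$, one step of order $n$ produces directions that span all feasible displacements.

## 3 A lower bound for methods of any order

### 3.1 The hard problem

Let $n\ge8$, $\kappa\ge0$ and $p=\lfloor n/4\rfloor$. Put $\omega_i=1$ for $i\le2p$ and $\omega_i=K$ for $i>2p$. In this section, orthogonality refers to $\langle a,b\rangle=\sum_i\omega_ia_ib_i$.

For $1\le j\le p$, we call $\{2j-1,2j\}$ the $j$th pair. For $0\le j\le p$, define
$$T_j=\{2j+1,\dots,n\},\qquad W_j=\sum_{i\in T_j}\omega_i .$$
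Then $W_{j-1}=W_j+2$ and $W_j\ge Kn/2$. Let $\mathbf 1_{T_j}$ be the indicator vector of $T_j$, and set
$$g_j=\frac{e_{2j-1}-e_{2j}}{\sqrt2}\quad(1\le j\le p),\qquad h_0=\frac e{\sqrt{W_0}},$$
$$h_j=\sqrt{\frac{W_j}{2W_{j-1}}}\Big(e_{2j-1}+e_{2j}-\frac2{W_j}\mathbf 1_{T_j}\Big)\quad(1\le j\le p-1).$$
The $h_j$ are weighted Helmert contrasts. Each is constant on every pair and on $T_j$. For $j\ge1$, the vector $h_j$ is supported in $T_{j-1}$ and has weighted sum zero. Hence the unit vectors $g_1,\dots,g_p,h_0,\dots,h_{p-1}$ are orthogonal.

Our problem is
$$M=I-2V,\qquad q=2Ve=2\sqrt{W_0}\,g_1,\qquad\text{where}\quad Va=\sum_{j=1}^p\langle h_{j-1},a\rangle g_j. \tag{3.1}$$

**Lemma 3.1** *The matrix $M$ in (3.1) is a $P_*(\kappa)$-matrix, and $z^0=(e,e)$ belongs to $\mathcal F^0$.*

*Proof* Bessel's inequality gives
$$\sum_i\omega_ia_i(Ma)_i=\langle a,a\rangle-2\sum_{j=1}^p\langle h_{j-1},a\rangle\langle g_j,a\rangle\ge0.$$
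Replace $\omega_i$ by $K$ in the positive terms on the left, and by $1$ in the negative terms. The sum does not decrease, which proves (2.2). Finally, $Me+q=e$. □

The point $z^0$ is on the central path, and $\mu(z^0)=1$.

### 3.2 Technical results

Let $E_k$ be the space of vectors that are constant on $T_k$. For $0\le k\le p-1$, let $F_k=E_k+\operatorname{span}\{g_{k+1}\}$. Under componentwise multiplication,
$$E_k\subset F_k\subset E_{k+1},\qquad E_kE_k\subset E_k,\qquad E_kF_k\subset F_k. \tag{3.2}$$
The last inclusion holds because the vectors of $E_k$ are constant on pair $k+1$. Moreover,
$$g_j,h_{j-1}\in F_k\quad(j\le k+1),\qquad g_j,h_{j-1}\perp F_k\quad(j\ge k+2). \tag{3.3}$$
In particular, $MF_k\subset F_k$.

The next lemma shows that the order must double to separate one more pair.

**Lemma 3.2** *Suppose that $x,s,r^1,\dots,r^m\in E_k$ and $k+\lfloor\log_2m\rfloor\le p-1$. Then the directions (2.3) for problem (3.1) satisfy*
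$$u^i,v^i\in F_{k+\lfloor\log_2i\rfloor},\qquad i=1,\dots,m.$$

*Proof* Write $l(i)=k+\lfloor\log_2i\rfloor$ and use induction on $i$. Consider a product $u^jv^{i-j}$ with $1\le j<i$.

If $l(j)\ne l(i-j)$, let $l$ be the larger of these numbers. By (3.2), one factor lies in $E_l$ and the other in $F_l$. So the product lies in $F_l\subset F_{l(i)}$.

If $l(j)=l(i-j)=l$, then $i\ge2\cdot2^{l-k}$, and hence $l(i)\ge l+1$. Both factors lie in $E_{l+1}$, so the product lies in $E_{l+1}\subset F_{l(i)}$.

Thus the right-hand side of the $i$th system belongs to $F_{l(i)}$. This also holds for $i=1$, where there are no products. Since $x,s\in E_k$, the nonsingular matrix $S+XM$ maps $F_{l(i)}$ into itself, and therefore onto itself. Hence $u^i$ and $v^i=Mu^i$ belong to $F_{l(i)}$. □

The following estimate will show that the gap stays large until many pairs have been separated.

**Lemma 3.3** *Let $0\le k\le p-1$ and $a,b\in E_k$. Suppose that $|b|\le a$ and*
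$$|\langle h_{j-1},a-e\rangle|=|\langle g_j,b\rangle|,\qquad j=1,\dots,p. \tag{3.4}$$
*Then $a_i\ge\exp(-2k/\sqrt{Kn})$ for every $i\in T_k$.*

*Proof* Put $\eta=2/\sqrt{Kn}$, so that $2/W_j\le\eta^2$ for all $j$. Define
$$\bar a_j=\frac{a_{2j-1}+a_{2j}}2,\qquad \bar b_j=\frac{|b_{2j-1}-b_{2j}|}2,\qquad t_j=\frac1{W_j}\sum_{i\in T_j}\omega_ia_i .$$
Then $\bar b_j\le\bar a_j$ and $\bar b_{k+1}=0$. From (3.4) we obtain
$$|t_0-1|=\sqrt{2/W_0}\;\bar b_1,\qquad |\bar a_j-t_j|=\sqrt{W_{j-1}/W_j}\;\bar b_{j+1}\quad(1\le j\le k).$$
Since $t_{j-1}=t_j+2(\bar a_j-t_j)/W_{j-1}$, it follows that
$$t_{j-1}\le t_j+\eta^2\bar b_{j+1},\qquad \bar b_j\le t_j+\sqrt{1+\eta^2}\;\bar b_{j+1}.$$
Let $\Phi_j=t_j+\eta\bar b_{j+1}$. Then $\Phi_0\ge1$, and
$$\Phi_{j-1}\le(1+\eta)t_j+\big(\eta+\sqrt{1+\eta^2}\big)\eta\bar b_{j+1}\le\exp(\eta)\Phi_j,$$
because $\ln(\eta+\sqrt{1+\eta^2})=\operatorname{arsinh}\eta\le\eta$. Therefore $t_k=\Phi_k\ge\exp(-\eta k)$, and $t_k$ is the common value of $a$ on $T_k$. □

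### 3.3 The iteration bound

**Theorem 3.4** *Apply a tie-respecting method to problem (3.1) from $z^0=(e,e)$. Let $z^N$ be the iterate after steps of orders $m_1,\dots,m_N$, and put $k=1+\sum_{t=1}^N\lfloor\log_2(2m_t)\rfloor$. If $k<\lfloor n/4\rfloor$, then*
$$\mu(z^N)\ge\frac12\exp\Big(-\frac{4k}{\sqrt{Kn}}\Big). \tag{3.5}$$
*Consequently, $\mu(z^N)\le\epsilon$ requires*
$$\sum_{t=1}^N\log_2(2m_t)\ \ge\ \Gamma:=\frac14\min\Big\{n,\ \sqrt{Kn}\,\ln\frac1{2\epsilon}\Big\}-2. \tag{3.6}$$

*Proof* Assume that $k\le p-1$. Let $k_0=1$ and $k_t=k_{t-1}+\lfloor\log_2m_t\rfloor+1$, so that $k_N=k$.

Since $q,e\in E_1$, all indices of $T_{k_0}$ are tied initially. If all indices of $T_{k_{t-1}}$ are tied before step $t$, the data of this step lie in $E_{k_{t-1}}$. By Lemma 3.2 and (3.2), its directions lie in $E_{k_t}$. Hence all indices of $T_{k_t}$ are tied afterwards. By induction, $z^N=(x,s)$ has $x,s\in E_k$.

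Put $a=(x+s)/2$ and $b=(x-s)/2$. Feasibility gives $|b|\le a$ and $b=V(x-e)$. Since $b$ is a combination of the $g_j$ and $a=x-b$, we get
$$\langle h_{j-1},a-e\rangle=\langle h_{j-1},x-e\rangle=\langle g_j,b\rangle .$$
Thus Lemma 3.3 applies. The set $T_p$ has at least $n/2$ elements, and on it $b_i=0$ and $x_is_i=a_i^2$. This proves (3.5).

If $\mu(z^N)\le\epsilon$, then either $k\ge p\ge n/4-1$, or (3.5) gives $k\ge\frac14\sqrt{Kn}\ln\frac1{2\epsilon}$. Both cases imply (3.6). □

**Corollary 3.5** *For all choices of $\alpha,\tau,\sigma$ and all positive orders, Algorithms 1 and 2 of [6] need at least*
$$\frac{\Gamma}{\log_2(2m)}\qquad\text{and}\qquad\frac{\Gamma}{\log_2(4m_cm_p)}$$
*iterations, respectively, to reach $\mu\le\epsilon$ on problem (3.1) from $(e,e)$. Here $m_c$ and $m_p$ are the orders of the corrector and the predictor.*

Definition 2.1 also applies to the LO problem $\min\{c^Tx:Ax=b,\ x\ge0\}$, with dual slack $s$. We replace $q$ by $c$, and we replace $v^i=Mu^i$ in (2.3) by $Au^i=0$, $v^i\in\operatorname{range}A^T$. Different primal and dual step sizes are allowed.

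**Corollary 3.6** *For every $n\ge8$ there is an LO problem with $n$ variables and feasible pair $(e,e)$ for which the conclusions of Theorem 3.4 hold with $K=1$.*

*Proof* Take $K=1$. Let $A$ have the rows $(g_j-h_{j-1})^T$, $1\le j\le p$, and minimize $e^Tx$ subject to $Ax=Ae$, $x\ge0$.

By (3.3), the orthogonal projector $\Pi=\frac12A^TA$ leaves every $F_k$ invariant. Write $u^i=(I-\Pi)d$ and $v^i=\Pi d$. The system for $d$ has the nonsingular matrix $S(I-\Pi)+X\Pi$, so the proof of Lemma 3.2 applies with this matrix in place of $S+XM$. Hence $x,s\in E_k$, as before.

Primal and dual feasibility give
$$\langle h_{j-1},x-e\rangle=\langle g_j,x\rangle,\qquad \langle h_{j-1},s-e\rangle=-\langle g_j,s\rangle .$$
Applying Lemma 3.3 with $a=b=x$, and then with $a=b=s$, yields (3.5) and hence (3.6). □

## 4 A higher order algorithm attaining the bound

### 4.1 Algorithmic framework

We return to an arbitrary $P_*(\kappa)$-LCP with a starting point $z^0\in\mathcal F^0$. Set
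$$\beta=10^{-3},\qquad \delta=\frac{\beta}{13\sqrt{K\nu(z^0)}}.$$
We have not optimized the constants. For $m\ge32$, let $\ell$ be the largest integer with $16\ell2^\ell\le m$. For $m<32$, let $\ell=1$. In both cases $2m<(\ell+1)2^{\ell+6}\le2^{8\ell}$, so
$$\ell\ge\tfrac18\log_2(2m). \tag{4.1}$$

The algorithm maintains an iterate $z$ and a target $y$, which is a positive multiple of $x^0s^0$. It expands the curve
$$x(\theta)s(\theta)=(1-\theta)^\delta\big((1-\theta)xs+\theta y\big). \tag{4.2}$$
The corresponding data in (2.3) are
$$r^i=(-1)^i\Big[\binom{1+\delta}i(xs-y)+\binom\delta iy\Big]. \tag{4.3}$$
We will show that the small exponent $\delta$ makes the truncated series accurate at the step size $\theta=1-2^{-\ell}$.

> **Algorithm A: higher order algorithm with a small exponent**
>
> **Input:** accuracy $\epsilon>0$; order $m\ge1$; parameter $\kappa$; a point $z^0\in\mathcal F^0$.
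>
> **begin**
>
> &emsp;set $z\leftarrow z^0$ and $y\leftarrow x^0s^0$;
>
> &emsp;**while** $\mu(z)>\epsilon$ **do**
>
> &emsp;&emsp;if $m\ge32$, solve (2.3) with (4.3) and set $z\leftarrow z+\sum_{i=1}^m(1-2^{-\ell})^iw^i$;
>
> &emsp;&emsp;if $m<32$, solve the first system of (2.3) with $r^1=2^{-\delta}y-xs$ and set $z\leftarrow z+w^1$;
>
> &emsp;&emsp;set $y\leftarrow2^{-\delta\ell}y$.
>
> **end**

**Fig. 1** Algorithm A

The data and iterates of Algorithm A respect the ties. An iteration uses one factorization, at most $m$ backsolves, and $O(n^3+mn^2+m^2n)$ arithmetic operations in total.

### 4.2 A local norm

The following norm is used only in the analysis. Fix $z=(x,s)>0$. For a real matrix $\Lambda$ with $n$ rows and any finite number of columns, put
$$A=S\Lambda,\qquad B=XM^T\Lambda,\qquad G=A+B,\qquad H=A-B.$$
Denoting rows by subscripts, define
$$\pi_j=\sqrt{\|G_j\|^2+\|H_j\|^2}=\sqrt{2\|A_j\|^2+2\|B_j\|^2},\qquad c_z(\Lambda)=\sum_j\frac{\|G_j\|^2}{\pi_j}.$$
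Terms with $\pi_j=0$ are omitted. For $\rho\in\mathbb C^n$, let
$$\|\rho\|_z=\sup\Big\{\sum_j\pi_j|\rho_j|:\ c_z(\Lambda)\le1\Big\}.$$

**Lemma 4.1** *For all $\rho\in\mathbb C^n$,*
$$\|\rho\|_\infty\le\|\rho\|_z\le12\sqrt{K\nu(z)}\,\|\rho\|_\infty .$$

*Proof* For $\Lambda=(S+XM^T)^{-1}e_j$, we have $\pi_j\ge1$ and $c_z(\Lambda)=1/\pi_j\le1$. This gives the first inequality.

For the second, suppose first that $\Lambda$ has one column. Then $G_j^2-H_j^2=4x_js_j\Lambda_j(M^T\Lambda)_j$. Let $J=\{j:|H_j|\le2|G_j|\}$. Applying (2.2) to $M^T$ gives
$$\sum_j\frac{H_j^2-G_j^2}{x_js_j}\le4\kappa\sum_{j\in J}\frac{G_j^2}{x_js_j}.$$
Since $G_j^2\le H_j^2/4$ outside $J$, we obtain
$$\frac34\sum_j\frac{H_j^2}{x_js_j}\le K\sum_{j\in J}\frac{G_j^2}{x_js_j}.$$
Put $\gamma=\sqrt{4K\nu(z)/3}$. By the Cauchy–Schwarz inequality, $\sum_j|H_j|\le\gamma\sum_{j\in J}|G_j|$. On $J$ we have $|G_j|\le3|G_j|-|H_j|$. Therefore
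$$\sum_j|H_j|\le\gamma\sum_j\Big(\tfrac12|H_j+3G_j|+\tfrac12|H_j-3G_j|-|H_j|\Big), \tag{4.4}$$
because the $j$th summand on the right equals $\max\{3|G_j|-|H_j|,0\}$.

For a general $\Lambda$, apply (4.4) to $\Lambda\xi$ and average over the unit sphere of vectors $\xi$. The average of $|a^T\xi|$ is a fixed positive multiple of $\|a\|$. Thus (4.4) holds with Euclidean norms of rows in place of absolute values. By the parallelogram law, its $j$th summand is then at most
$$\sqrt{\|H_j\|^2+9\|G_j\|^2}-\|H_j\|\le\frac{9\|G_j\|^2}{\pi_j}.$$
Since $\pi_j\le\|H_j\|+\|G_j\|^2/\pi_j$, we conclude that
$$\sum_j\pi_j\le(9\gamma+1)\,c_z(\Lambda)\le12\sqrt{K\nu(z)}\;c_z(\Lambda).$$
This proves the second inequality. □

Thus $\|\cdot\|_z$ is a norm. Both $\pi_j$ and $c_z$ are homogeneous of degree one in $\Lambda$, so $\sum_j\pi_j|\rho_j|\le c_z(\Lambda)\|\rho\|_z$ for every $\Lambda$. The definition also gives
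$$\|ab\|_z\le\|a\|_\infty\|b\|_z,\qquad \|ab\|_z^2\le\|a^2\|_z\|b^2\|_z. \tag{4.5}$$

Let $\mathcal L=\{(u,Mu):u\in\mathbb C^n\}$. For $w=(u,v)\in\mathcal L$, write $\tilde u=u/x$, $\tilde v=v/s$ and
$$|w|_z=\|\tilde u+\tilde v\|_z .$$
The map $w\mapsto\tilde u+\tilde v$ is a linear bijection onto $\mathbb C^n$, so $|\cdot|_z$ is a norm on $\mathcal L$.

**Lemma 4.2** *For $w,w'\in\mathcal L$,*
$$\|\tilde u^2\|_z\le2|w|_z^2,\qquad\|\tilde v^2\|_z\le2|w|_z^2,\qquad\|\tilde u\tilde v'\|_z\le2|w|_z|w'|_z .$$

*Proof* Take $\Lambda$ with $c_z(\Lambda)\le1$, and suppose that $Q=\sum_j\pi_j|\tilde u_j|^2$ is positive. Put $f_j=\pi_j\overline{\tilde u_j}/\sqrt Q$, where the bar denotes conjugation. Then $\sum_j|f_j|^2/\pi_j=1$ and $f^T\tilde u=\sqrt Q$.

Solve $(S+XM^T)\lambda=f$, and set $a=S\lambda$ and $b=XM^T\lambda$. We have $b^T\tilde u=\lambda^TMu=a^T\tilde v$. Hence
$$\sqrt Q=(a+b)^T\tilde u=a^T(\tilde u+\tilde v).$$
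Let $\Lambda'$ be $\Lambda$ with the columns $\operatorname{Re}\lambda$ and $\operatorname{Im}\lambda$ appended. Its weights satisfy $\pi_j'\ge\max\{\pi_j,\sqrt2|a_j|,\sqrt2|b_j|\}$, and
$$c_z(\Lambda')=\sum_j\frac{\|G_j\|^2+|f_j|^2}{\pi_j'}\le2.$$
Therefore
$$\sqrt Q\le\frac1{\sqrt2}\sum_j\pi'_j|\tilde u_j+\tilde v_j|\le\sqrt2\,|w|_z .$$
This proves the first inequality. The second follows in the same way, with $f$ formed from $\tilde v$ and with the identity $(a+b)^T\tilde v=b^T(\tilde u+\tilde v)$. The third follows from (4.5). □

**Lemma 4.3** *Let $w'\in\mathcal L$ be real with $|w'|_z\le10\beta$, and let $z'=z+w'$. Then $z'>0$, and*
$$\|\rho\|_{z'}\le\tfrac65\|\rho\|_z,\qquad |w|_{z'}\le\tfrac65|w|_z\qquad(\rho\in\mathbb C^n,\ w\in\mathcal L).$$

*Proof* Put $t=10\sqrt2\beta$. Lemmas 4.1 and 4.2 give $\|\tilde u'\|_\infty,\|\tilde v'\|_\infty\le t$, so $z'>0$.

Fix $\Lambda$, and mark the quantities belonging to $z'$ by a prime. Then $\pi'_j\le(1+t)\pi_j$ and $G'_j-G_j=\tilde v'_jA_j+\tilde u'_jB_j$. By Lemma 4.2,
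$$\sum_j\frac{\|G'_j-G_j\|^2}{\pi_j}\le\frac12\sum_j\pi_j\big((\tilde u_j')^2+(\tilde v_j')^2\big)\le t^2c_z(\Lambda).$$
The triangle inequality now yields $c_{z'}(\Lambda)\ge(1-t)^2c_z(\Lambda)/(1+t)$. Consequently,
$$\|\rho\|_{z'}\le\Big(\frac{1+t}{1-t}\Big)^2\|\rho\|_z\le1.06\,\|\rho\|_z .$$
Finally,
$$\frac u{x'}+\frac v{s'}=\frac{\tilde u+\tilde v+\tilde u\tilde v'+\tilde u'\tilde v}{(e+\tilde u')(e+\tilde v')}.$$
Using (4.5) and Lemma 4.2, we get $|w|_{z'}\le1.06(1+40\beta)(1-t)^{-2}|w|_z\le\frac65|w|_z$. □

**Lemma 4.4** *Let $z\in\mathcal F^0$, and let $\rho(\zeta)$ be holomorphic on a disc, with $\|\rho(\zeta)\|_z\le9\beta$. Then there is a holomorphic function $w(\zeta)\in\mathcal L$ on this disc such that*
$$|w(\zeta)|_z\le10\beta,\qquad (x+u(\zeta))(s+v(\zeta))=xs\,(e+\rho(\zeta)).$$
*Wherever $\rho(\zeta)$ is real, $z+w(\zeta)\in\mathcal F^0$.*

*Proof* Map $w$ to the unique $w'\in\mathcal L$ with $\tilde u'+\tilde v'=\rho(\zeta)-\tilde u\tilde v$. The required solutions are the fixed points of this map. By Lemma 4.2, it sends the ball $|w|_z\le10\beta$ into itself, since $9\beta+200\beta^2\le10\beta$. Its Lipschitz constant on the ball is at most $40\beta<1$.

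The iterates starting from $0$ are holomorphic in $\zeta$, are real where $\rho(\zeta)$ is real, and converge uniformly. Their limit has the stated properties, with positivity following from Lemma 4.3. □

### 4.3 Polynomial complexity

Suppose that a positive pair $z$ satisfies $\|xs/y-e\|_\infty\le\beta$ for some positive multiple $y$ of $x^0s^0$. Then $\nu(z)\le\frac{1+\beta}{1-\beta}\nu(z^0)$, and Lemma 4.1 gives
$$\delta\|e\|_z\le\beta. \tag{4.6}$$

**Lemma 4.5** *Let $z\in\mathcal F^0$, let $y$ be a positive multiple of $x^0s^0$, and suppose that $\|xs/y-e\|_z\le\beta$. Then one iteration of Algorithm A produces $z^+\in\mathcal F^0$ and $y^+=2^{-\delta\ell}y$ with $\|x^+s^+/y^+-e\|_{z^+}\le\beta$.*

*Proof* Put $d=xs/y-e$, so that $\|d\|_\infty\le\|d\|_z\le\beta$.

First let $m<32$. By (4.5) and (4.6),
$$|w^1|_z=\Big\|\frac{(2^{-\delta}-1)e-d}{e+d}\Big\|_z\le3\beta .$$
Moreover, $x^+s^+/y^+-e=2^\delta(e+d)\tilde u^1\tilde v^1$. By Lemmas 4.2 and 4.3, $z^+\in\mathcal F^0$, and the norm of this vector at $z^+$ is at most $\frac65\cdot2\cdot18\beta^2\le\beta$.

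Now let $m\ge32$. Under the substitution $1-\theta=2^{-\zeta}$, the right-hand side of (4.2) becomes
$$\Psi(\zeta)=2^{-\delta\zeta}\,y\,(e+2^{-\zeta}d).$$
We continue the curve along the discs $\Delta_k=\{\zeta:|\zeta-k|<5/2\}$, $k=0,\dots,\ell$.

Suppose that $z_k\in\mathcal F^0$ has product $\Psi(k)$ and satisfies $\|d\|_{z_k}\le(6/5)^k\beta$. This holds for $z_0=z$. For $\zeta=k+h\in\Delta_k$,
$$\frac{\Psi(\zeta)}{\Psi(k)}-e=(2^{-\delta h}-1)e+2^{-\delta h}(2^{-h}-1)\frac{2^{-k}d}{e+2^{-k}d}.$$
Here $|2^{-\delta h}-1|\le2\delta$ and $|2^{-h}-1|\le2^{5/2}-1<4.7$. Since (4.6) applies at $z_k$, the displayed vector has norm at most $2\beta+5\beta$ at $z_k$.

Lemma 4.4 therefore gives a holomorphic curve $Z_k$ on $\Delta_k$ with product $\Psi$ and
$$|Z_k(\zeta)-z_k|_{z_k}\le10\beta. \tag{4.7}$$
Set $z_{k+1}=Z_k(k+1)$. By Lemma 4.3, the induction hypothesis holds at $z_{k+1}$.

A nonempty intersection of two of these discs is connected and contains a real interval. On that interval the two curves lie in $\mathcal F^0$ and have the same product, so they coincide. By the identity theorem, the $Z_k$ define one holomorphic curve $Z$ on $\Delta_0\cup\dots\cup\Delta_\ell$, with $Z(k)=z_k$. For $\zeta\in\Delta_k$, Lemma 4.3 and (4.7) give
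$$|Z(\zeta)-z_\ell|_{z_\ell}\le10\beta\Big[\big(\tfrac65\big)^{\ell-k}+\sum_{i=k}^{\ell-1}\big(\tfrac65\big)^{\ell-i}\Big]\le70\beta\big(\tfrac65\big)^\ell. \tag{4.8}$$

We next estimate the truncation error. Put $a=2^{-\ell-1}$. For complex $\theta$ with $|\theta|\le1-a$, the principal value $\zeta=-\log_2(1-\theta)$ satisfies
$$-1\le\operatorname{Re}\zeta\le\ell+1,\qquad|\operatorname{Im}\zeta|\le\frac{\pi}{2\ln2}<2.27 .$$
Since $1+2.27^2<(5/2)^2$, it lies in one of the discs. Hence $\theta\mapsto Z(-\log_2(1-\theta))$ is holomorphic on a neighborhood of the closed disc $|\theta|\le1-a$.

Let $w^i$, $i\ge1$, be its Taylor coefficients at $0$. Comparing coefficients in (4.2) shows that the first $m$ of them are the directions computed by the algorithm. Cauchy's estimate and (4.8) give
$$|w^i|_{z_\ell}\le70\beta\big(\tfrac65\big)^\ell(1-a)^{-i}.$$
At the step size $\theta=1-2a$, the full series equals $z_\ell$. Using $(1-2a)/(1-a)\le1-a$ and $am\ge8\ell$, we obtain
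$$|z^+-z_\ell|_{z_\ell}\le70\beta\big(\tfrac65\big)^\ell\,\frac{\exp(-am)}a\le140\beta\Big(\tfrac{12}5\exp(-8)\Big)^\ell\le\frac\beta5 .$$
In particular, $z^+\in\mathcal F^0$ by Lemma 4.3.

Finally, let $\tilde u,\tilde v$ be the components of $z^+-z_\ell$, scaled at $z_\ell$. Since $\Psi(\ell)=y^+(e+2^{-\ell}d)$,
$$\frac{x^+s^+}{y^+}-e=2^{-\ell}d+(e+2^{-\ell}d)(\tilde u+\tilde v+\tilde u\tilde v).$$
By Lemmas 4.2 and 4.3, its norm at $z^+$ is at most
$$\frac65\Big[\big(\tfrac35\big)^\ell\beta+(1+\beta)\Big(\frac\beta5+\frac{2\beta^2}{25}\Big)\Big]\le\beta .$$
□

**Theorem 4.6** *If the LCP is $P_*(\kappa)$ and $z^0\in\mathcal F^0$, then Algorithm A is well defined and reaches $\mu(z)\le\epsilon$ in at most*
$$\Big\lceil104000\sqrt{K\nu(z^0)}\ \frac{\log_2(2\mu(z^0)/\epsilon)}{\log_2(2m)}\Big\rceil \tag{4.9}$$
*iterations. If $z^0$ is on the central path, all iterates lie in $\mathcal N^-_{2,\tau}(\alpha)$ for every $\alpha\in(0,1)$ and $\tau\in(0,\frac14]$.*

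*Proof* Initially $xs=y$, so Lemma 4.5 applies at every iteration. By Lemma 4.1, $(1-\beta)y\le xs\le(1+\beta)y$ throughout. After $N$ iterations we therefore have $\mu(z)\le2\cdot2^{-N\delta\ell}\mu(z^0)$, and (4.1) gives (4.9). For a central start, $y$ is a multiple of $e$, so $xs\ge\frac{1-\beta}{1+\beta}\mu(z)e\ge\tau\mu(z)e$. □

**Corollary 4.7** *For fixed $\alpha,\tau$ and $z^0\in\mathcal N^-_{2,\tau}(\alpha)$, Algorithm A needs*
$$O\Big(1+\frac{\sqrt{(1+\kappa)n}\,L}{\log(2m)}\Big)$$
*iterations. If $\kappa$ is unknown, a restarted version satisfies this bound with an additional term $O(\log(2+\kappa))$.*

*Proof* The first claim follows from $\nu(z^0)=O(n)$.

For the second, try the values $1,4,16,\dots$ in place of $K$. Each run starts at $z^0$. It is abandoned when an iterate is not positive, or when its iteration limit (4.9) is reached without success. A run with a value at least $K$ succeeds, so all values tried are less than $4K$. Summing their iteration limits proves the claim. □

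For example, with $\kappa$ known and $m=n$, an iteration still costs $O(n^3)$ operations, and $O(\sqrt{(1+\kappa)n}\,L/\log(2n))$ iterations suffice.

**Corollary 4.8** *Let $n\ge8$, $L\ge\ln4$ and $(1+4\kappa)L^2\le n$, with $\kappa$ known. Among tie-respecting methods with steps of order at most $m$, the optimal worst-case number of steps on $n$-dimensional $P_*(\kappa)$-LCPs with a central starting point is*
$$\Theta\Big(1+\frac{\sqrt{(1+\kappa)n}\,L}{\log(2m)}\Big).$$
*The least order $m$ for which one step always suffices satisfies $\log(2m)=\Theta(\sqrt{(1+\kappa)n}\,L)$. All implied constants are absolute.*

*Proof* The upper bounds follow from (4.9) with $\nu(z^0)=n$. On problem (3.1) we have $\ln\frac1{2\epsilon}\ge L/2$ and $\sqrt{Kn}\,L\le n$. Hence (3.6) gives $N\log_2(2m)+2\ge\sqrt{Kn}\,L/8$. Since $N\ge1$, it follows that $N\log_2(2m)\ge\sqrt{Kn}\,L/24$. This proves both lower bounds. □

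## 5 Conclusions

We have determined the worst-case effect of the order for tie-respecting power series methods when $(1+4\kappa)L^2\le n$. In this range, the bound $O((1+\kappa)\sqrt nL)$ of [6] can be replaced by $O(1+\sqrt{(1+\kappa)n}\,L/\log(2m))$ for known $\kappa$. No change of neighborhood, target or step size rule within the class improves this by more than a constant factor. On the hard problem, doubling the order separates at most one more pair of coordinates. In Algorithm A, it adds about one more disc to the analytic continuation.

Two questions remain open here:

1. How much can steps of order $1\ll m\ll n$ gain if their data may break ties, while $M$ is accessed only through (2.3)?
2. Can the factor $\log(2m)$ be gained without restarts, by choosing $\delta$ adaptively and using a line search in $\mathcal N^-_{2,\tau}(\alpha)$?

## References

1. W. Ai, S. Zhang, An $O(\sqrt nL)$ iteration primal–dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. SIAM J. Optim. **16**, 400–417 (2005)
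2. X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**, 140–178 (2018)
3. Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
4. A. Deza, E. Nematollahi, T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program. **113**, 1–14 (2008)
5. M. E.-Nagy, L.A. Végh, Handicap reduction for linear complementarity problems. arXiv:2605.10701 (2026)
6. B. Kheirfam, M. Chitsaz, Polynomial convergence of two higher order interior-point methods for $P_*(\kappa)$-LCP in a wide neighborhood of the central path. Period. Math. Hung. **76** (2018)
7. M. Kojima, N. Megiddo, T. Noma, A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science, vol. 538 (Springer, 1991)
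8. Y.T. Lee, A. Sidford, Path finding methods for linear programming, in *Proceedings of FOCS* (2014), pp. 424–433
9. X. Liu, F.A. Potra, Corrector–predictor methods for sufficient linear complementarity problems in a wide neighborhood of the central path. SIAM J. Optim. **17**, 871–890 (2006)
10. H. Ma, L.A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
11. R.D.C. Monteiro, I. Adler, M.G.C. Resende, A polynomial-time primal–dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. Math. Oper. Res. **15**, 191–214 (1990)
12. Yu. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, 2004)
13. F.A. Potra, Interior point methods for sufficient horizontal LCP in a wide neighborhood of the central path with best known iteration complexity. SIAM J. Optim. **24**, 1–28 (2014)
14. J. Stoer, M. Wechs, S. Mizuno, High order infeasible-interior-point methods for solving sufficient linear complementarity problems. Math. Oper. Res. **23**, 832–862 (1998)
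15. M.J. Todd, Y. Ye, A lower bound on the number of iterations of long-step primal–dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
16. L.N. Trefethen, Quantifying the ill-conditioning of analytic continuation. BIT Numer. Math. **60**, 901–915 (2020)
17. H. Väliaho, Determining the handicap of a sufficient matrix. Linear Algebra Appl. **253**, 279–298 (1997)
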